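\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rn}{{\cal R}_{\rm non}}
\newcommand{\Rs}{{\cal R}_{\rm seq}}
\newcommand{\Ru}{\overline{R}}
\newcommand{\Rl}{\underline{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When do sequential designs improve on minimax random designs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model is fitted to a regression function that may depart from it by a given amount in mean square, and the aim is to estimate the best linear approximation. Minimax random designs for this problem have been derived under I-optimality, with all design points drawn in advance. Here all sequential designs and all estimators are allowed, and the criterion belongs to a general convex class that includes I-, E- and G-optimality. An equivalence theorem is proved: sequential designs strictly reduce the asymptotic minimax risk if and only if an explicit game has no saddle point. They never help under I-optimality, and they always help under E- and G-optimality in polynomial regression. In every model and for every criterion in the class, they reduce the risk by a factor of at most $e$, and this constant is sharp. For E-optimality in polynomial and trigonometric regression of large degree, the limiting sequential minimax risk and a design that attains it are found explicitly. If extremely tall departures are excluded, the sequential minimax risk is determined for every model and criterion, and the gain can be arbitrarily large.
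\end{abstract}

\noindent{\bf Key words:} E-optimality, Equivalence theorem, G-optimality, Robust regression, Sequential design.

\section{Introduction}

A central task of robust design is to choose the points at which a function $m(x)$ is observed with noise, when the linear model fitted to it is only an approximation. The subject goes back to \citet{BD}. In the formulation of \citet{Huber}, the target is the best linear approximation $\ell(x)$, and the departure $m-\ell$ is any function whose $L^2$ norm is at most $\tau$. \citet{Wiens92} treats the classical optimality criteria in this neighbourhood, and \citet{Wiens15} surveys the area.

Finitely many fixed points give no protection against such departures, so the design has to be random; see \citet{WW}. \citet{Nie} and \citet{Azriel} draw the points independently from a density $\pi$ and use weighted least squares. The departure then acts as an additional source of variance, and the density that minimizes the largest integrated mean squared error is explicit.

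In these works the whole design is drawn before any response is seen. Nothing is lost by this in a correctly specified homoscedastic linear model, where the information matrix does not depend on the parameters. Under misspecification the variance depends on $m-\ell$, about which the early responses are informative. It is not clear, however, that this is of any use against a least favourable departure, which may be chosen so that it is hard to detect. The question is therefore whether a minimax random design is minimax among \emph{all} designs and, if not, how much it loses.

As an example, consider a straight line on $[-1,1]$ with the uniform distribution $\mu$. Suppose that the noise is negligible and that the criterion is the largest mean squared error of the fitted line (G-optimality). With a design density $\pi$ relative to $\mu$, the asymptotic variances at the two endpoints are
\[
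\int \frac{(1\pm3x)^2\{m(x)-\ell(x)\}^2}{\pi(x)}\,d\mu(x).
\]
A density chosen in advance must protect both endpoints. The best one is proportional to $(1+3|x|)^2$, and its risk is $7\tau^2$. An experimenter who was told $|m-\ell|$ could guarantee $4\tau^2$. A pilot sample supplies enough of this information when the departure is spread out. But the neighbourhood also contains departures of height $n^{1/2}$ on sets of measure $1/n$, which contribute to the risk at first order and may be missed by the entire experiment.

The present work determines when the gap can be exploited and bounds the gain sharply. Theorem \ref{thm:values} identifies the two numbers in the example as minimax risks, for a general model and criterion. Theorem \ref{thm:main} shows that, in the full neighbourhood, some sequential design beats every nonsequential one exactly when the two numbers differ, and that the gain never exceeds a factor of $e$. Theorem \ref{thm:large} solves the sequential problem for E-optimality in models of large dimension, where the factor $e$ is reached. Related work is discussed in Section \ref{sec:main}.

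\section{Problem formulation}\label{sec:form}

Let $S$ be a compact metric space and let $\mu$ be a nonatomic probability measure whose support is $S$. Integrals, densities, essential suprema and the $L^2$ norm $\|\cdot\|$ refer to $\mu$. The regressors form a continuous column vector $f:S\to\mathbb R^d$, normalized so that $\int ff^T=I$. The best linear approximation of a square integrable Borel function $m$ is $\ell=f^T\beta$, where $\beta=\int fm$. The observations are
\[
Y_i=m(X_i)+\sigma\ve_i,\qquad i=1,\ldots,n,
\]
with independent standard normal $\ve_i$. The constants $\sigma>0$ and $\tau>0$ are given. Define
\[
{\cal M}=\{m:\|m-\ell\|\le\tau\},\qquad
{\cal M}^b_n=\Big\{m\in{\cal M}:\sup_x|m(x)-\ell(x)|\le n^{1/4}\Big\}.
\]
The first set is Huber's neighbourhood. The second excludes only departures that are very tall.

A \emph{strategy} specifies a design and an estimator $\hat\beta$ for every $n$. Each $X_i$ may depend on the earlier observations and on auxiliary randomization, and $\hat\beta$ is arbitrary. The strategy is \emph{nonsequential} if $X_1,\ldots,X_n$ depend on the auxiliary randomization only; they need not be independent. Let
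\[
\Sigma_n(m)=nE\{(\hat\beta-\beta)(\hat\beta-\beta)^T\}.
\]
The criteria considered are
\[
\Phi(\Sigma)=\max_{A\in{\cal A}}\tr(A\Sigma),
\]
where ${\cal A}$ is a compact convex set of positive semidefinite matrices. I-optimality corresponds to ${\cal A}=\{I\}$, and A- and c-optimality to other single matrices. G-optimality corresponds to the convex hull of the matrices $f(x)f(x)^T$. E-optimality, $\Phi=\lambda_{max}$, corresponds to all matrices of trace one; it is always understood in the orthonormal parametrization. The criteria $\Phi_p(\Sigma)=(\tr\Sigma^p)^{1/p}$ of \citet{Kiefer} are included for $p\ge1$. Write
\[
h_A(x)=f(x)^TAf(x),\qquad h(x)=|f(x)|^2,\qquad H(x)=\max_{A\in{\cal A}}h_A(x).
\]
It is assumed that $H>0$ on $S$. For the I, E, G and $\Phi_p$ criteria this holds whenever the model has an intercept.

The risk of a strategy is $\limsup_n\sup_{m\in{\cal M}}\Phi\{\Sigma_n(m)\}$. Its infimum over all strategies is denoted by $\Rs$, and its infimum over nonsequential strategies by $\Rn$. With ${\cal M}_n^b$ in place of ${\cal M}$, these quantities are denoted by $\Rs^b$ and $\Rn^b$.

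Let $\Pi$ be the set of densities on $S$. For $\pi\in\Pi$, with the convention $0/0=0$, define
\[
V(\pi,A)=\int\frac{h_A}{\pi},\qquad W(\pi,A)=\operatorname*{ess\,sup}\frac{h_A}{\pi},\qquad
R(\pi,A)=\sigma^2V(\pi,A)+\tau^2W(\pi,A).
\]
Up to normalization, $R(\pi,I)$ is the criterion of \citet{Nie} and \citet{Azriel}. Their solution applies to any $A\ne0$ and can be written as follows. Let $h_0>0$ be the number for which $v_A=\sigma^2(h_A/h_0-1)_+$ has integral $\tau^2$, and put
\begin{equation}\label{eq:piA}
\pi_A\propto\max\{h_A,(h_0h_A)^{1/2}\}\propto\{h_A(\sigma^2+v_A)\}^{1/2}.
\end{equation}
The ratio $h_A/\pi_A$ is maximal wherever $v_A>0$. By the Cauchy--Schwarz inequality, every $\pi\in\Pi$ therefore satisfies
\begin{equation}\label{eq:CS}
R(\pi,A)\ge\int\frac{h_A(\sigma^2+v_A)}{\pi}\ge\Big[\int\{h_A(\sigma^2+v_A)\}^{1/2}\Big]^2=R(\pi_A,A),
\end{equation}
and $\pi_A$ is the unique minimizer.

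Now regard $R(\pi,A)$ as the payoff in a game where one player chooses $\pi$ and the other chooses $A$. Its upper and lower values are
\[
\Ru=\inf_{\pi\in\Pi}\sup_{A\in{\cal A}}R(\pi,A),\qquad
\Rl=\sup_{A\in{\cal A}}\inf_{\pi\in\Pi}R(\pi,A).
\]
They can differ, because $W(\pi,A)$ is convex in $A$ and in general is not concave. Both are minimax risks.

\begin{theorem}\label{thm:values}
For every model and criterion as above, $\Rn=\Rn^b=\Ru$ and $\Rs^b=\Rl$.
\end{theorem}

The difference can be large. For E-optimality in a model with an intercept, $\Rl=\sigma^2+\tau^2$, whereas $\Ru\ge d\tau^2$; see Section \ref{sec:num}. For Huber's neighbourhood itself, Theorem \ref{thm:values} gives only $\Rl\le\Rs\le\Ru$.

\section{Main result}\label{sec:main}

For $a,b\ge0$ define
\begin{equation}\label{eq:psi}
\psi(a,b)=\sup_{c\ge0}e^{-c}(a+cb)=
\begin{cases} a & b\le a,\\ b\exp(a/b-1) & b>a.\end{cases}
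\end{equation}
This function is monotone, convex and positively homogeneous, and $(a+b)/e\le\psi(a,b)\le a+b$. Let
\[
R^*=\inf_{\pi\in\Pi}\sup_{A\in{\cal A}}\psi\{\sigma^2V(\pi,A),\,\tau^2W(\pi,A)\}.
\]
Thus $R^*$ is obtained from $\Ru$ by combining the two parts of the criterion through $\psi$ instead of adding them.

\begin{theorem}\label{thm:main}
Consider any model and criterion as in Section \ref{sec:form}.
\begin{enumerate}[(i)]
\item The following statements are equivalent.
\begin{enumerate}[(a)]
\item Sequential designs do not reduce the minimax risk: $\Rs=\Rn$.
\item $\Rl=\Ru$.
\item For some nonzero $A\in{\cal A}$, the design \eqref{eq:piA} satisfies $R(\pi_A,B)\le R(\pi_A,A)$ for all $B\in{\cal A}$.
\end{enumerate}
\item $\Rs\ge\max(\Rl,R^*)\ge\Rn/e$.
\end{enumerate}
\end{theorem}

Like the equivalence theorem of \citet{KW}, part (i) reduces a global optimality property to an inequality that can be checked at a candidate design. When ${\cal A}$ is a single matrix, (c) holds trivially. In particular, no sequential design and no estimator improves on the first-order risk found by \citet{Azriel}. For other classical criteria the conclusion is the opposite.

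\begin{corollary}\label{cor:poly}
Consider polynomial regression of degree $K\ge1$ on $[-1,1]$, with uniform $\mu$. For all $\sigma,\tau>0$, we have $\Rs<\Rn$ under G-optimality, under E-optimality, and under $\Phi_p$-optimality for every $p>1$.
\end{corollary}

The function $\psi$ has a simple interpretation. Suppose that the departure lies on a set that the design is expected to visit $c$ times. With probability $e^{-c}$ the set is missed. The error then consists of the noise variance $a=\sigma^2V$ and a squared bias, which can be as large as $cb=c\tau^2W$. If the set is found, a sequential design can try to remove both by sampling near it.

To prove a strict improvement in part (i), two devices are combined. Departures that are spread out are learned in the first half of the experiment, and the second half is tilted accordingly. Departures that are too sparse to be learned have a small integral, so shrinking extreme responses saves more in variance than it costs in bias. The second gain pays for any harm done by tilting in the wrong direction.

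Several of the ingredients have precedents. Learning variances in order to minimize the largest mean squared error is studied by \citet{Antos} for finitely many bounded populations. \citet{SM} learn the residual pattern of a fixed misspecified regression under integrated loss. These are the closest predecessors of the upper bound for $\Rs^b$. Their guarantees are not uniform over Huber's neighbourhood, and Theorem \ref{thm:main}(ii) shows that such uniformity can fail. Lower bounds based on hidden bumps with random signs go back to \citet{Bakh}, and \citet{Mathe} shows that a shrunken Monte Carlo mean is optimal among linear methods on the $L^2$ unit ball. Bounding the precision of a sequential experiment through its average design is also an established idea; see \citet{LS} for a recent treatment. In randomized numerical integration, \citet{Heinrich} proves large gains from adaptation for certain mixed norm classes. The present results concern the $L^2$ neighbourhood, for which they give a necessary and sufficient condition for a gain and the sharp bound on its size.

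\section{Models of large dimension}\label{sec:large}

The bound $R^*$ is now shown to be attained in the limit for E-optimality. Consider a sequence of models on the same $(S,\mu)$ with $d\to\infty$. Let $k(x,y)=f(x)^Tf(y)$, so that $k(x,\cdot)^2/h(x)$ is a density, and let $B(x,r)$ be the closed ball of radius $r$ about $x$. Two conditions are imposed.
\begin{enumerate}[({L}1)]
\item $h/d\to q$ in $L^1$, where $q:S\to(0,\infty]$ and $1/q$ is continuous.
\item For every $r>0$, $\ \sup_x h(x)^{-1}\int_{S\setminus B(x,r)}k(x,y)^2\,d\mu(y)\to0$.
\end{enumerate}

\begin{theorem}\label{thm:large}
Assume (L1) and (L2), and suppose that $\sigma^2/(d\tau^2)\to s\in[0,\infty)$. Under E-optimality,
\[
\frac{\Rn}{d\tau^2}\to1+s\qquad\text{and}\qquad\frac{\Rs}{d\tau^2}\to\int\psi\{s,q(x)\}\,d\mu(x).
\]
The same limits hold for the standardized G-criterion $\Phi(\Sigma)=\max_xf(x)^T\Sigma f(x)/h(x)$.
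\end{theorem}

If $\sigma$ and $\tau$ are fixed, then $s=0$ and $\Rn/\Rs\to e$. Hence the constant in Theorem \ref{thm:main}(ii) cannot be improved.

For $s>0$, the design constructed in the proof draws almost all of its points from a density that converges to
\begin{equation}\label{eq:star}
\pi^*(x)\propto\begin{cases}s & q(x)\le s,\\ q(x)\exp\{s/q(x)-1\} & q(x)>s.\end{cases}
\end{equation}
A small reserve of runs is then spent near extreme responses and in regions of excess variance. Sampling around a find in this way is the idea of adaptive cluster sampling \citep{Thompson}.

For trigonometric regression on the circle, $h=d$ and $k^2/d$ is the Fej\'er kernel, so the conditions hold with $q=1$. They also hold for polynomial regression on $[-1,1]$ with uniform $\mu$, where $d=K+1$. Let $p_0,p_1,\ldots$ be the orthonormal Legendre polynomials. On $(-1,1)$, the density $h/d$ converges pointwise to the arcsine density $q(x)=q_0(1-x^2)^{-1/2}$, where $q_0=2/\pi\approx0.637$ \citep{MNT}. This gives (L1) by Scheff\'e's lemma. The Christoffel--Darboux formula gives
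\[
\int(x-y)^2k(x,y)^2\,d\mu(y)\le p_K(x)^2+p_{K+1}(x)^2.
\]
Since $\max_{[-1,1]}p_K^2/\sum_{j\le K}p_j^2\to0$ \citep{NTZ}, (L2) follows from Markov's inequality.

The scope of the results should be noted. All the risks are limits as $n\to\infty$, and in Theorem \ref{thm:large} this limit is taken before $d\to\infty$. For a fixed model with $\Rl<\Ru$, Theorem \ref{thm:main} places $\Rs$ in the interval $[\max(\Rl,R^*),\Ru)$, and its exact value remains open.

\section{Numerical illustrations}\label{sec:num}

The choices $\pi\propto h_A$ and $\pi\propto H$ give the upper bounds in
\[
\tau^2\Phi(I)\le\Rl\le(\sigma^2+\tau^2)\Phi(I),\qquad
\tau^2\int H\le\Ru\le(\sigma^2+\tau^2)\int H.
\]
The lower bounds follow by integrating $h_A\le W(\pi,A)\pi$ and its supremum over $A$. For the straight line under G-optimality, $\Phi(I)=4$ and $\int H=7$, as stated in the introduction. Under E-optimality, $\Phi(I)=1$ and $\int H=d$. If the model has an intercept, then $h_A=1$ for some $A$ of trace one, and so $\Rl=\sigma^2+\tau^2$.

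Table \ref{tab:1} gives the limits for trigonometric regression. Since $h$ is constant, the same entries apply to G-optimality, with the risks divided by $d^2\tau^2$. There is a phase transition at $s=1$. When $\sigma^2\ge d\tau^2$, a sequential design removes the cost of misspecification altogether in the limit. At $s=1$, for instance, a nonsequential design needs twice as many runs.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|c|c}
 & $s=0$ & $s=1/2$ & $s=1$ & $s=2$\\ \hline\hline
Nonsequential, $\Rn$ & 1 & 1.5 & 2 & 3\\
Sequential, $\Rs$ & 0.368 & 0.607 & 1 & 2\\
Sequential with tall departures excluded, $\Rs^b$ & 0 & 0.5 & 1 & 2\\ \hline
Ratio $\Rn/\Rs$ & 2.718 & 2.473 & 2 & 1.5
\end{tabular}
\caption{Limiting minimax risks under E-optimality, divided by $d\tau^2$, for trigonometric regression.}
\label{tab:1}
\end{table}

For polynomial regression the transition occurs point by point. As $s\to0$, the density \eqref{eq:star} tends to the arcsine density. When $s>q_0$, it is flat on the interval $|x|\le(1-q_0^2/s^2)^{1/2}$ and increases towards the endpoints.

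\section{Proofs}

\subsection*{Preliminaries}

Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform in $m\in{\cal M}$. Constants $C$ do not depend on $n$, on $m$, or on the tuning parameters $\kappa,\gamma,\delta$ below. For $w\ge0$ write $\Omega(\pi,w)=\int ff^Tw/\pi$. For $v\ge0$,
\begin{equation}\label{eq:lin}
\tr\{A\Omega(\pi,\sigma^2+v)\}\le\sigma^2V(\pi,A)+W(\pi,A)\int v .
\end{equation}

\paragraph{Attainment of the two values.}
By \eqref{eq:CS}, \eqref{eq:lin} and the Cauchy--Schwarz inequality, $\min_\pi R(\pi,A)$ is the maximum of $[\int\{h_A(\sigma^2+v)\}^{1/2}]^2$ over $v\ge0$ with $\int v\le\tau^2$. This is continuous in $A$, so the supremum defining $\Rl$ is attained.

Next take a minimizing sequence for $\Ru$. By the theorem of \citet{Komlos}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere. By convexity, these means are again a minimizing sequence. By Fatou's lemma, their limit has integral at most one and criterion at most $\Ru$. Normalizing it gives a minimizer $\bar\pi$. Since $\tau^2W(\bar\pi,A)\le\Ru$ for all $A$, we may assume that
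\begin{equation}\label{eq:floor}
\bar\pi\ge\tau^2H/\Ru\ \text{ on }S.
\end{equation}
In particular, $\bar\pi$ is bounded away from zero.

\paragraph{A pilot estimator.}
Following \citet{EZ}, draw $d$ points with joint density $D^2/d!$, where $D=\det\{f_j(x_i)\}$, and interpolate the responses. By Cramer's rule the error in the $j$th coefficient is $D_j/D$. Here $D_j$ is obtained from $D$ by replacing the $j$th column with the values of $m-\ell+\sigma\ve$, a function of $(x,\ve)$ that is orthogonal to $f$. The Cauchy--Binet identity for integrals gives
\[
\int E(DD_j)\,d\mu^d=0,\qquad \frac1{d!}\int E(D_j^2)\,d\mu^d=\sigma^2+\|m-\ell\|^2.
\]
Hence each coefficient is unbiased, with variance at most $\sigma^2+\tau^2$.

Form five independent averages of $\lceil n^{1/2}\rceil$ such estimators, and let $\tilde\beta$ be their coordinatewise median. Then ${\rm pr}(|\tilde\beta_j-\beta_j|>u)\le10\{(\sigma^2+\tau^2)/(n^{1/2}u^2)\}^3$, so that $E|\tilde\beta-\beta|^4=o(1)$. This pilot is nonsequential and uses $o(n)$ runs. Every strategy constructed below starts with it, and $E_0$ denotes expectation given the pilot. Put $z=m-f^T\tilde\beta$, so that
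\[
\int fz=\beta-\tilde\beta,\qquad\|z\|^2\le\tau^2+|\tilde\beta-\beta|^2.
\]
Each later run yields $Z=Y-f(X)^T\tilde\beta=z(X)+\sigma\ve$.

\paragraph{Extreme runs.}
Fix $\kappa>0$ and a density $\pi$ with $\pi_{min}=\inf\pi>0$. Call a run \emph{extreme} if $Z^2>\kappa n\pi(X)$. Write $Z=Z'+Z''$, where $Z''=Z$ for an extreme run and $Z''=0$ otherwise. Given the pilot and $X=x$, let $\rho(x)$ be the probability of an extreme run, and let $z''(x)$, $w(x)$ and $w_1(x)$ be the expectations of $Z''$, $Z'^2$ and $Z''^2$. Put
\[
v=(w-\sigma^2)_+,\qquad t=\int w_1,\qquad\Delta=|\tilde\beta-\beta|^2+\int(\sigma^2-w)_+ .
\]
Since $w+w_1=\sigma^2+z^2$, the Cauchy--Schwarz and Markov inequalities give
\begin{equation}\label{eq:facts}
v\le z^2,\qquad\int v+t\le\tau^2+\Delta,\qquad z''^2\le\rho w_1,\qquad n\int\rho\pi\le t/\kappa .
\end{equation}
Moreover, $E\Delta^2=o(1)$. To see this, let $L^2=\kappa n\pi_{min}/4$. Where $|z|\le L$, we have $w\ge E_0\{(z+\sigma\ve)^2;\sigma|\ve|\le L\}\ge\sigma^2-o(1)$, and the remaining set has measure at most $\|z\|^2/L^2$. Thus $\int(\sigma^2-w)_+$, which is bounded by $\sigma^2$, has expectation $o(1)$.

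Since $Z'^2/\pi\le\min(2z^2/\pi,\kappa n)+2\sigma^2\ve^2/\pi$, its square is at most $4\kappa nz^2/\pi+8\sigma^4\ve^4/\pi^2$. For a bounded function $\phi$ and $n_1$ independent runs from $\pi$, the average $\hat w(\phi)=n_1^{-1}\sum_i\phi(X_i)Z_i'^2/\pi(X_i)$ therefore satisfies
\begin{equation}\label{eq:var}
E_0\Big\{\hat w(\phi)-\int\phi w\Big\}^2\le\frac{4\kappa n}{n_1}\int\phi^2z^2+\frac{24\sigma^4\sup\phi^2}{n_1\pi_{min}} .
\end{equation}

\paragraph{Selecting a design.}
Fix $\eta>0$. By Lemma \ref{lem:list} below, there are positive continuous densities $\pi_1,\ldots,\pi_J$, not depending on $m$ or $n$, such that
\[
\min_j\Phi\{\Omega(\pi_j,w)\}\le(\Rl+\eta)(1+\Delta/\tau^2).
\]
Estimate the entries of each $\Omega(\pi_j,w)$ as in \eqref{eq:var}, with $n_1\to\infty$, and let $\hat\pi$ be the $\pi_j$ with the smallest estimated criterion. As $\Phi$ is Lipschitz,
\begin{equation}\label{eq:select}
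E\,\Phi\{\Omega(\hat\pi,w)\}\le\Rl+\eta+C(\kappa n/n_1)^{1/2}+o(1),\qquad
\Phi\{\Omega(\hat\pi,w_1)\}\le Ct,
\end{equation}
where $C$ may depend on $\eta$.

\subsection*{Proof of Theorem \ref{thm:values}}

\emph{Upper bounds.} After the pilot, draw the remaining $N$ runs from $\bar\pi$ and use
\begin{equation}\label{eq:onestep}
\hat\beta=\tilde\beta+\frac1N\sum_i\frac{f(X_i)Z_i}{\bar\pi(X_i)}.
\end{equation}
This estimator is unbiased given the pilot, and $\Sigma_n(m)\preceq(n/N)E\,\Omega(\bar\pi,\sigma^2+z^2)$. By \eqref{eq:lin}, $\Rn\le\Ru$.

For the sequential bound, select $\hat\pi$ from $n_1=\lfloor\delta n\rfloor$ runs drawn from $\pi=1$, with $\kappa=\delta^3$. Draw the remaining runs from $\hat\pi$, and use \eqref{eq:onestep} with $\hat\pi$ in place of $\bar\pi$. Uniformly over ${\cal M}_n^b$,
\[
Et\le\frac1{\kappa n}\int E(Z^4\mid X=x)\,d\mu(x)\le\frac{C(n^{1/2}+1)}{\kappa n}\to0 .
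\]
By \eqref{eq:select} and the convexity of $\Phi$, the risk over ${\cal M}_n^b$ is at most $(\Rl+\eta+C\delta)/(1-\delta)$. Letting $\delta\to0$ and then $\eta\to0$ gives $\Rs^b\le\Rl$.

\emph{Lower bounds.} Fix $\epsilon>0$ and apply Lemma \ref{lem:bayes} below. Choose the partition so fine that $|h_A-\bar h_A|\le\epsilon^2$ for all $A\in{\cal A}$; the Voronoi cells of a fine finite net will do. For any density $\pi$, the density $\pi^\epsilon=(\pi+\epsilon)/(1+\epsilon)$ then satisfies
\begin{equation}\label{eq:smooth}
h_A/\pi^\epsilon\le(1+\epsilon)(\bar h_A/\pi+\epsilon).
\end{equation}

Let ${\cal R}$ be the risk over ${\cal M}_n^b$ of a nonsequential strategy. Concentrating the function $v$ of the lemma on a single cell shows that one density $\pi$ satisfies
\[
{\cal R}\ge\sigma^2\int\bar h_A/\pi+\tau^2\max\bar h_A/\pi\qquad\text{for all }A\in{\cal A}.
\]
By \eqref{eq:smooth}, $\Ru\le(1+\epsilon)\{{\cal R}+\epsilon(\sigma^2+\tau^2)\}$. Hence $\Rn\ge\Rn^b\ge\Ru$.

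For an arbitrary strategy, the lemma and the Cauchy--Schwarz inequality bound the risk over ${\cal M}_n^b$ below by $[\int\{\bar h_A(\sigma^2+v)\}^{1/2}]^2$. Refine the partition and let $v$ tend uniformly to $v_A$. By \eqref{eq:CS}, $\Rs^b\ge R(\pi_A,A)$ for every nonzero $A\in{\cal A}$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Part (ii).} Theorem \ref{thm:values} gives $\Rs\ge\Rl$. By Lemma \ref{lem:bayes}(ii), \eqref{eq:smooth} and the properties of $\psi$,
\[
R^*\le(1+\epsilon)\{\Rs+\epsilon(\sigma^2+\tau^2)\}
\]
for every $\epsilon>0$. Finally, $\psi(a,b)\ge(a+b)/e$ implies $R^*\ge\Ru/e=\Rn/e$.

\emph{Part (i).} If (c) holds, then $\Ru\le R(\pi_A,A)\le\Rl$, which gives (b). If (b) holds, let $A$ attain $\Rl$. Then $R(\bar\pi,A)\le\Ru=R(\pi_A,A)$, so $\bar\pi=\pi_A$ by uniqueness, and (c) follows. Also (b) implies (a), because $\Rl\le\Rs\le\Rn=\Ru$.

It remains to show that $\Rl<\Ru$ implies $\Rs<\Ru$. Let $\eta=(\Ru-\Rl)/3$. Divide the runs after the pilot into two halves of size $n_1=n/2-o(n)$. In both halves, define extreme runs with respect to $\pi=\bar\pi$. Draw the first half from $\bar\pi$ and use it to select $\hat\pi$. By \eqref{eq:select}, $\kappa$ can be fixed so small that
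\begin{equation}\label{eq:select2}
E\,\Phi\{\Omega(\hat\pi,w+w_1)\}\le\Ru-\eta+C_1Et+o(1)
\end{equation}
for a constant $C_1$. Now fix $\gamma$ and $\delta\in(0,1)$ such that
\begin{equation}\label{eq:tuning}
\gamma=\frac1{1+2\tau^2/\kappa},\qquad C_1\delta\le\frac{\gamma\Ru}{\sigma^2+\tau^2}.
\end{equation}
Draw the second half from $\pi'=(1-\delta)\bar\pi+\delta\hat\pi$. With $Z^*=Z'+(1-\gamma)Z''$, the estimator is
\[
\hat\beta=\tilde\beta+\frac1{2n_1}\Big\{\sum_{\text{first half}}\frac{f(X_i)Z_i^*}{\bar\pi(X_i)}+\sum_{\text{second half}}\frac{f(X_i)Z_i^*}{\pi'(X_i)}\Big\}.
\]

Given the past, every summand has mean $\beta-\tilde\beta-\gamma b$, where $b=\int fz''$. Given the pilot, the error is thus $-\gamma b$ plus a sum of martingale differences. Writing $w^*=w+(1-\gamma)^2w_1$, we obtain
\[
E_0\{(\hat\beta-\beta)(\hat\beta-\beta)^T\}\preceq\frac{\Omega(\bar\pi,w^*)+E_0\Omega(\pi',w^*)}{4n_1}+\gamma^2bb^T.
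\]
By convexity, $1/\pi'\le(1-\delta)/\bar\pi+\delta/\hat\pi$. By \eqref{eq:facts} and the Cauchy--Schwarz inequality,
\[
nbb^T\preceq n\Big(\int\rho\bar\pi\Big)\Omega(\bar\pi,w_1)\preceq\frac{\tau^2+\Delta}{\kappa}\,\Omega(\bar\pi,w_1).
\]
The part involving $\Delta$ has expectation $o(1)$, since $\Omega(\bar\pi,w_1)\preceq C(\tau^2+\Delta)I$ by \eqref{eq:floor}. The choice of $\gamma$ makes $(1-\gamma)^2+2\gamma^2\tau^2/\kappa=1-\gamma$, and $1-\delta/2\ge1/2$. Consequently
\begin{equation}\label{eq:mix}
\Sigma_n(m)\preceq\Big(1-\frac\delta2\Big)E\,\Omega\{\bar\pi,w+(1-\gamma)w_1\}+\frac\delta2E\,\Omega(\hat\pi,w+w_1)+o(1)I.
\end{equation}

Since $V\le W$, we have $W(\bar\pi,A)\ge R(\bar\pi,A)/(\sigma^2+\tau^2)$. By \eqref{eq:lin} and \eqref{eq:facts}, uniformly in $A\in{\cal A}$,
\begin{align*}
\tr\big[A\,E\,\Omega\{\bar\pi,w+(1-\gamma)w_1\}\big]
&\le R(\bar\pi,A)-\gamma W(\bar\pi,A)Et+o(1)\\
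&\le\Ru\Big(1-\frac{\gamma Et}{\sigma^2+\tau^2}\Big)+o(1).
\end{align*}
In the last step, the factor in parentheses is positive for large $n$, because $Et\le\tau^2+o(1)$. Combining this with \eqref{eq:select2} and \eqref{eq:mix},
\[
\Phi\{\Sigma_n(m)\}\le\Ru-\frac{\delta\eta}2+\frac{Et}2\Big(C_1\delta-\frac{\gamma\Ru}{\sigma^2+\tau^2}\Big)+o(1).
\]
By \eqref{eq:tuning}, $\Rs\le\Ru-\delta\eta/2$. \qed

\subsection*{Proof of Corollary \ref{cor:poly}}

Suppose that (c) holds. Then $\pi_A$ is continuous and, as in \eqref{eq:floor}, positive. Let
\[
\Sigma_x=\sigma^2\Omega(\pi_A,1)+\tau^2f(x)f(x)^T/\pi_A(x),
\]
and let $U$ be an interval on which $v_A>0$. For $x\in U$ and $B\in{\cal A}$,
\begin{equation}\label{eq:contact}
\tr(B\Sigma_x)\le R(\pi_A,B)\le\Ru=\tr(A\Sigma_x).
\end{equation}

For $\Phi_p$ with $1<p<\infty$, the case of equality in H\"older's inequality for matrices gives $\Sigma_x=\Ru A^{1/(p-1)}$. For E-optimality, \eqref{eq:contact} gives $\Sigma_xA=\Ru A$. In both cases the nonzero matrix $f(x)f(x)^TA/\pi_A(x)$ is constant on $U$. The vectors $f(x)$, $x\in U$, are then collinear, which is impossible for $K\ge1$.

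For G-optimality, write $A$ as a convex combination of matrices $f(y_i)f(y_i)^T$ with positive weights. By \eqref{eq:contact}, each $y_i$ maximizes $f(y)^T\Sigma_xf(y)$, with value $\Ru$, for all $x\in U$. Hence $k(y_i,x)^2/\pi_A(x)$ is constant on $U$, and the polynomials $k(y_i,\cdot)$ are proportional. It follows that all the $y_i$ equal one point $y$. As $\pi_A>0$, the polynomial $k(y,\cdot)$ has no zero in $[-1,1]$. For $K\ge2$ this contradicts the reproducing identity $\int k(y,x)(x-y)^2d\mu(x)=0$. For $K=1$ the function $f(y)^T\Sigma_xf(y)$ is strictly convex in $y$, so $y=\pm1$, and $k(\pm1,x)=1\pm3x$ has a zero. Thus (c) fails in every case. \qed

\subsection*{Proof of Theorem \ref{thm:large}}

By scaling, take $\tau=1$. The minimax risks are nondecreasing in $\sigma$, since noise can be added to the data, and the asserted limits are continuous in $s$. It therefore suffices to treat $\sigma^2=sd$ with $s>0$. The lower bounds for $s=0$ follow from $\Ru\ge\int H=d$ and Theorem \ref{thm:main}(ii). The standardized G-criterion is at most $\lambda_{max}$, so the lower bounds are proved for the former and the upper bounds for the latter.

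\paragraph{Lower bounds.}
In this paragraph $o(1)$ refers to $d\to\infty$. Suppose that $\psi\{\sigma^2V(\pi,A),W(\pi,A)\}\le\lambda$ for all $A\in{\cal A}$, and take $A_x=f(x)f(x)^T/h(x)$. Then $h_{A_x}(y)=k(x,y)^2/h(x)$. For almost every $x$, the point $(x,\pi(x))$ lies in the support of the image of $\mu$ under $y\mapsto(y,\pi(y))$. For such $x$, continuity of $h_{A_x}$ gives $W(\pi,A_x)\ge h(x)/\pi(x)$.

Let $c=(1-s/q)_+$, $\alpha_1=e^{-c}$ and $\alpha_2=ce^{-c}$. By \eqref{eq:psi}, for almost every $x$,
\[
\alpha_1(x)\sigma^2\int\frac{k(x,y)^2}{h(x)\pi(y)}\,d\mu(y)+\alpha_2(x)\frac{h(x)}{\pi(x)}\le\lambda .
\]
The function $\chi=\alpha_1s/q+\alpha_2$ is positive and continuous, and $\chi q=\psi(s,q)$. Multiply the inequality by $\chi(x)h(x)$ and integrate. By (L2), uniformly in $y$,
\[
\int k(x,y)^2\chi(x)\alpha_1(x)\,d\mu(x)=\{1+o(1)\}h(y)\chi(y)\alpha_1(y).
\]
The Cauchy--Schwarz inequality then gives
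\[
\{1+o(1)\}\lambda\int\chi h\ge\int\frac{\chi h(\alpha_1\sigma^2+\alpha_2h)}\pi\ge\Big[\int\{\chi h(\alpha_1\sigma^2+\alpha_2h)\}^{1/2}\Big]^2 .
\]
By (L1), the right side divided by $d^2$ tends to $(\int\chi q)^2$, and $\int\chi h/d\to\int\chi q$. Thus $\liminf R^*/d\ge\int\psi(s,q)$. The same argument with $\alpha_1=\alpha_2=1$ gives $\liminf\Ru/d\ge1+s$. Theorems \ref{thm:values} and \ref{thm:main}(ii) turn these into the required lower bounds.

\paragraph{The sequential design.}
Let $a=s/\psi(s,q)$ and $b=q/\psi(s,q)$. These are continuous functions of $1/q$, and so are continuous on $S$. They satisfy
\begin{equation}\label{eq:ab}
a\le1,\qquad b\le e,\qquad e^{-c}(a+cb)\le1\ \text{ for all }c\ge0.
\end{equation}
Define the density
\[
\pi=\frac d\lambda\,\psi(s,q)\max\Big(1,\frac h{dq}\Big),
\]
where $\lambda$ is now the normalizing constant. Since $\psi(s,q)/q$ is bounded, (L1) implies that $\lambda/d\to\int\psi(s,q)$ and that $\pi\to\pi^*$ in $L^1$. Also, almost everywhere,
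\begin{equation}\label{eq:dom}
\sigma^2/\pi\le\lambda a,\qquad h/\pi\le\lambda b.
\end{equation}
Write $\pi(B)=\int_B\pi$, and fix $\delta\in(0,1/6)$. Choose $r$ so small that $b$ varies by at most $\delta$ on every ball of radius $r$, and that $\sup_x\pi\{B(x,2r)\}\le\delta^{10}$ for all large $d$.

Let $g=u^Tf$ with $|u|=1$, so that $\|g\|=1$. Split the integral $g(x)=\int k(x,y)g(y)\,d\mu(y)$ between $B(x,r)$ and its complement. The Cauchy--Schwarz inequality and (L2) show that, for all large $d$ and all $u$ and $x$,
\begin{equation}\label{eq:local}
g(x)^2\le h(x)\Big\{\int_{B(x,r)}g^2+\delta^4\Big\}.
\end{equation}
Fix such a $d$. Let $n_1=\lfloor\delta n\rfloor$ and $N=(1-3\delta)n$, and define extreme runs with this $\pi$ and $\kappa=\delta^3$. After the pilot there are three stages.
\begin{enumerate}
\item Draw $n_1$ runs from $\pi$, and put $\hat\nu(B)=\hat w(1_B)-\sigma^2\mu(B)$. This estimates $\nu(B)=\int_Bv$.
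\item Draw a Poisson number of runs, with mean $N$, from $\pi$. Let $F$ be the set of $x$ such that $\hat\nu\{B(x,2r)\}>\delta$ or $B(x,2r)$ contains an extreme run of this stage.
\item If $\pi(F)>0$, draw $n_1$ runs from $\pi$ conditioned on $F$.
\end{enumerate}
The estimator is
\[
\hat\beta=\tilde\beta+\frac1N\sum_{\text{stage 2},\ X_i\notin F}\frac{f(X_i)Z_i'}{\pi(X_i)}+\frac{\pi(F)}{n_1}\sum_{\text{stage 3}}\frac{f(X_i)Z_i}{\pi(X_i)}.
\]
If the Poisson number would make the total exceed $n$, report $\tilde\beta$ instead. This event is independent of the pilot and has exponentially small probability. It adds at most $o(1)$ to the risk and is ignored below. Unused runs are discarded.

\paragraph{Its risk.}
From here on the constants $C$ are absolute. Given the pilot, the extreme runs and the other runs of stage 2 form independent Poisson processes. The latter process is therefore independent of $F$. Given $F$, the bias is $-\int_{F^c}fz''$, and $(\int_{F^c}gz'')^2\le t\int_{F^c}g^2\rho$ by \eqref{eq:facts}. Let $P(x)$ be the probability, given the pilot, that $x\notin F$. Using $w\le\sigma^2+v$ and $t\le1+\Delta$, we get
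\begin{equation}\label{eq:four}
NE_0\{u^T(\hat\beta-\beta)\}^2\le T_1+(1+\Delta)T_2+T_3+T_4,
\end{equation}
where
\[
T_1=\int\frac{\sigma^2g^2P}\pi,\quad T_2=N\int g^2\rho P,\quad T_3=\int\frac{g^2vP}\pi,\quad
T_4=\frac{NE_0\pi(F)}{n_1}\int\frac{g^2(\sigma^2+z^2)}\pi .
\]

Consider first $T_1$ and $T_2$. Let $c(y)=N\int_{B(y,r)}\rho\pi$, the expected number of extreme runs of stage 2 in $B(y,r)$. Any such run puts the whole ball in $F$, so $P(x)\le e^{-c(y)}$ for all $x\in B(y,r)$. By \eqref{eq:dom}, $T_1\le\lambda\int g^2ae^{-c}$. By \eqref{eq:local}, \eqref{eq:dom}, Fubini's theorem and \eqref{eq:facts},
\begin{align*}
T_2&\le\lambda\int g(y)^2\Big\{N\int_{B(y,r)}b\rho\pi P\Big\}d\mu(y)+e\lambda\delta^4N\int\rho\pi\\
&\le\lambda\int g^2(b+\delta)ce^{-c}+e\lambda\delta(1+\Delta).
\end{align*}
The last inequality in \eqref{eq:ab} now yields
\begin{equation}\label{eq:T12}
T_1+T_2\le\lambda+C\lambda\delta(1+\Delta).
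\end{equation}

Next consider $T_3$. By \eqref{eq:var}, uniformly over sets $B$,
\[
E_0|\hat\nu(B)-\nu(B)|\le3\delta\|z\|+\Delta+o(1).
\]
If $x\in B(y,r)$ and $x\notin F$, then $\nu\{B(y,r)\}\le\delta+|\hat\nu(B)-\nu(B)|$ with $B=B(x,2r)$. Hence, for every $y$,
\[
\int_{B(y,r)}vP\le\nu\{B(y,r)\}\sup_{x\in B(y,r)}P(x)\le\delta+3\delta\|z\|+\Delta+o(1).
\]
Using \eqref{eq:local}, \eqref{eq:dom} and Fubini's theorem again,
\begin{equation}\label{eq:T3}
T_3\le e\lambda\Big(\sup_y\int_{B(y,r)}vP+\delta^4\int v\Big)\le C\lambda(\delta+\Delta)+o(1).
\end{equation}

Finally consider $T_4$. Since $w\le\sigma^2+z^2$, inequality \eqref{eq:var} gives
\[
E_0\hat\nu(B)_+\le\int_Bz^2+3\delta\Big(\int_Bz^2\Big)^{1/2}+o(1).
\]
The average of $\int_{B(x,2r)}z^2$ over $x\sim\pi$ is at most $\delta^{10}\|z\|^2$. The expected number of extreme runs in stage 2 is at most $t/\delta^3$. By the Markov and Jensen inequalities,
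\[
E_0\pi(F)\le\delta^9\|z\|^2+3\delta^5\|z\|+\delta^7t+o(1).
\]
By \eqref{eq:dom} and $g^2\le h$, the integral in $T_4$ is at most $\lambda(1+e\|z\|^2)$. Therefore
\begin{equation}\label{eq:T4}
T_4\le\{C\lambda\delta+o(1)\}(1+\Delta)^2 .
\end{equation}

Insert \eqref{eq:T12}--\eqref{eq:T4} in \eqref{eq:four} and use $E\Delta^2=o(1)$. The bounds are uniform in $u$ and $m$, so $\Rs\le(1+C\delta)\lambda$. Letting $d\to\infty$ and then $\delta\to0$ proves the upper bound for $\Rs$.

\paragraph{The nonsequential upper bound.}
Define $a$, $b$, $\pi$ and $\lambda$ as above, with $s+q$ in place of $\psi(s,q)$. Then $a+b=1$ and $\lambda/d\to1+s$. By \eqref{eq:dom} and \eqref{eq:local}, for large $d$ and almost every $x$,
\[
\sigma^2\int\frac{g^2}\pi+\frac{g(x)^2}{\pi(x)}\le\lambda\Big\{\int g^2a+\int_{B(x,r)}g^2(b+\delta)+\delta^4\Big\}\le(1+2\delta)\lambda .
\]
Since $R(\pi,A)$ is convex in $A$, its maximum over matrices of trace one is attained at some $uu^T$. Thus $\Rn=\Ru\le(1+2\delta)\lambda$. \qed

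\bigskip

\begin{lemma}\label{lem:list}
For every $\eta>0$ there are finitely many positive continuous densities $\pi_1,\ldots,\pi_J$ such that $\min_j\Phi\{\Omega(\pi_j,\sigma^2+v)\}\le\Rl+\eta$ for all $v\ge0$ with $\int v\le\tau^2$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:list}}\\
For each $A\in{\cal A}$ there is a positive continuous density $\pi$ with $R(\pi,A)<\Rl+\eta/2$. It is obtained by mixing $\pi_A$ with a small multiple of the constant density, or by taking $\pi=1$ if $A=0$. The inequality persists in a neighbourhood of $A$. By compactness, finitely many such densities serve for all of ${\cal A}$. Let $\Pi_0$ be their convex hull.

For a fixed $v$, the function $\tr\{A\Omega(\pi,\sigma^2+v)\}$ on $\Pi_0\times{\cal A}$ is continuous, convex in $\pi$ and linear in $A$. By \eqref{eq:lin} it is at most $R(\pi,A)$. The minimax theorem \citep{Sion} gives
\[
\min_{\pi\in\Pi_0}\Phi\{\Omega(\pi,\sigma^2+v)\}=\max_{A\in{\cal A}}\min_{\pi\in\Pi_0}\tr\{A\Omega(\pi,\sigma^2+v)\}\le\Rl+\eta/2 .
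\]
The set $\Pi_0$ is compact in the uniform norm, and its members are uniformly bounded away from zero. Any sufficiently fine finite net in it has the required property. \qed

\begin{lemma}\label{lem:bayes}
Let $B_1,\ldots,B_J$ be a Borel partition of $S$ with $\mu_j=\mu(B_j)>0$. Let $F_j=\int_{B_j}f$, and put $\bar h_A=F_j^TAF_j/\mu_j^2$ on $B_j$. Let $v$ take a constant value $v_j\ge0$ on each $B_j$, with $\int v<\tau^2$. For every strategy there is a density $\pi$, constant on each $B_j$, such that for all $A\in{\cal A}$:
\begin{enumerate}[(i)]
\item the risk over ${\cal M}_n^b$ is at least $\int\bar h_A(\sigma^2+v)/\pi$;
\item if $v=0$, the risk over ${\cal M}$ is at least $\psi(\sigma^2\int\bar h_A/\pi,\ \tau^2\max\bar h_A/\pi)$.
\end{enumerate}
If the strategy is nonsequential, the same $\pi$ serves for all $v$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:bayes}}\\
Divide each $B_j$ into $n^3$ subcells of equal measure. Consider the prior under which $m=\theta_j+v_j^{1/2}\zeta_{ji}$ on the $i$th subcell of $B_j$, where the variables $\theta_j\sim N(0,n^{-1/2})$ and $\zeta_{ji}\sim N(0,1)$ are independent. Let $N_j$ be the number of runs in $B_j$. Along a subsequence, $EN_j/n\to\xi_j$ for all $j$. Put $\pi=\xi_j/\mu_j$ on $B_j$. For a nonsequential strategy, $EN_j$ does not depend on $v$.

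\emph{(i)} Fix $A$. Let $T$ be the projection of $A^{1/2}\hat\beta$ onto the ball of radius $\tau\lambda_{max}(A)^{1/2}$ about the origin. Let $G$ be the event that $\|m\|\le\tau$ and $m\in{\cal M}_n^b$. Chebyshev's inequality and Gaussian tail bounds give ${\rm pr}(G^c)=O(n^{-3})$. On $G$ we have $|\beta|\le\tau$, so the projection does not increase the error. Since $E|\beta|^4$ is bounded, $G^c$ contributes $O(n^{-3/2})$ to $E|T-A^{1/2}\beta|^2$. Also $E|\beta-\beta^\circ|^2=O(n^{-3})$, where $\beta^\circ=\sum_j\theta_jF_j$. The risk of the strategy is therefore at least
\[
\limsup_n\,nE|T-A^{1/2}\beta^\circ|^2 .
\]

The design rule contributes no factor involving $m$ to the likelihood. Hence, given the data and the auxiliary randomization, the $\theta_j$ are independent and normal, as they would be for a fixed design. A subcell of $B_j$ that is visited $n'\ge1$ times adds $(v_j+\sigma^2/n')^{-1}\le n'/(\sigma^2+v_j)$ to the posterior precision of $\theta_j$. It follows that
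\begin{equation}\label{eq:post}
E\big(|T-A^{1/2}\beta^\circ|^2\mid\text{data}\big)\ge\sum_j\frac{F_j^TAF_j}{n^{1/2}+N_j/(\sigma^2+v_j)} .
\end{equation}
Take expectations, apply Jensen's inequality, and pass to the limit along the subsequence. The resulting bound is $\sum_j(\sigma^2+v_j)F_j^TAF_j/\xi_j$, which proves (i).

\emph{(ii)} Fix $A$, an index $l$, and numbers $c>0$ and $\tau_1\in(0,\tau)$. Mark each subcell of $B_l$ independently with probability $c/n$. Let $g_n$ equal $\tau_1\{n/(c\mu_l)\}^{1/2}$ on the marked subcells and zero elsewhere. Take
\[
m=m_0+\omega g_n,\qquad m_0=\sum_j\theta_j1_{B_j},
\]
where $\omega$ is an independent random sign. The number of marked subcells is binomial with mean $cn^2$. Hence $\|m\|\le\tau$ except with exponentially small probability, and $E\|m\|^4$ is bounded. The vector $n^{1/2}\int fg_n$ has mean $b_0=\tau_1(c/\mu_l)^{1/2}F_l$ and variance $O(n^{-2})$. As in (i), the risk over ${\cal M}$ is at least the upper limit of
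\begin{equation}\label{eq:spike}
nE\big|T-A^{1/2}(\beta^\circ+\omega n^{-1/2}b_0)\big|^2 .
\end{equation}

Run the strategy on $m$ and on $m_0$ with the same errors and the same auxiliary randomization. Let $T_0$ and $N_1,\ldots,N_J$ refer to the run on $m_0$, which is the experiment that defines $\pi$. If this run visits no marked subcell, the two runs coincide and $T=T_0$. Given this run, $\theta$ and $\omega$, that event has probability at least $(1-c/n)^{N_l}$. Averaging over $\omega$ removes the cross term, so \eqref{eq:spike} is at least
\[
E\Big[(1-c/n)^{N_l}\big\{n|T_0-A^{1/2}\beta^\circ|^2+b_0^TAb_0\big\}\Big].
\]
By \eqref{eq:post}, this is at least
\[
E\Big[(1-c/n)^{N_l}\Big\{\sum_j\frac{nF_j^TAF_j}{n^{1/2}+N_j/\sigma^2}+\frac{c\tau_1^2F_l^TAF_l}{\mu_l}\Big\}\Big].
\]
When the product is expanded, each nonzero term is a log-convex, and hence convex, function of $(N_1,\ldots,N_J)$. Jensen's inequality and passage to the limit give the lower bound
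\[
e^{-c\xi_l}\Big(\sigma^2\int\frac{\bar h_A}\pi+\frac{c\tau_1^2F_l^TAF_l}{\mu_l}\Big).
\]
If $\xi_l>0$, the last term is $c\xi_l\tau_1^2$ times the value of $\bar h_A/\pi$ on $B_l$. If $\xi_l=0$, then either $\bar h_A=0$ on $B_l$ or the bound is infinite. Taking the supremum over $c$, $l$ and $\tau_1$ proves (ii). \qed

\end{document}
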